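# Limits of Keyword-Masked CLIP Training on Fine-Grained Tasks: Shared Subjects and Noise Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent proposal teaches CLIP details such as counts by adding a contrastive term, of weight $\eta$, whose negatives are the captions with a different keyword. Its analysis assumes that the keyword is all that an image shares with its caption. We study pairs that also share a subject, independent of the keyword. Let $c$ be the maximal correlation between image and keyword given the subject.

Consider arbitrary unit-norm encoders in dimension $d$, a fixed temperature $\tau$, a continuum of subjects, $K$ equally likely keywords, and the logarithmic loss with each sum over negatives replaced by its mean. If $c<(1-\frac1K)(1-\frac1{\tau d})$, then for every $\eta$, every global minimizer discards the keyword and counts at chance. If $c<\frac12(1-\frac1{\tau d})$, no balanced reweighting of negatives by keyword avoids this. Both thresholds for discarding the keyword are sharp as $d\to\infty$, the second for even $K$.

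With finitely many subjects, symmetric noise and large dimension, we find the exact threshold for the mini-batch loss itself. In that model, for even $K$, enough subjects and large $\eta$, contrasting each keyword with just one partner gives zero error for every $\frac12<c<1-\frac1K$.

## 1 INTRODUCTION

CLIP (Radford et al., 2021) often ignores the number in a caption such as "two cats". The paper *Improved CLIP Training Objective on Fine-Grained Tasks: Tackling False Negatives and Data Noise*, cited below as [ICT], proposes a remedy that needs no new data. It reads a label from each caption by keyword matching and adds a loss that contrasts an image only with captions carrying other labels. It also suggests a bounded outer function $g$ to handle wrong keywords.

The guarantee of [ICT] assumes that a labeled image and its caption are independent given the keyword. But a picture of two cats also shares the cats with its caption. A true negative such as "five shelves" can then be rejected without counting. One might hope that a large weight forces the model to count anyway, and the experiments of [ICT] use $\eta=100$ and $\eta=1000$. We ask how large the weight must be, and when no weight suffices.

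A heuristic calculation suggests the answer. Move a small fraction $t$ of the squared embedding norm from the subject to the count. Because keywords are noisy, the mean positive score falls by $t(1-c)$. A simplex code for the $K$ counts lowers the mean score of a true negative by only $tc/(K-1)$. The move therefore pays only if $c>1-1/K$, and multiplying the loss by $\eta$ cannot change this sign. We turn this calculation into theorems about global minimizers over all encoders.

**Our Contributions:** We work at the population level, at a fixed temperature, with a subject that is independent of the keyword.

- **A lower bound in fixed dimension.** With a continuum of subjects and averaged negatives, we bound the excess loss from below by the variance of the embeddings within a subject (Theorem 4.5). For uniform keywords, the method of [ICT] fails for every $\eta$ when $c<(1-\frac1K)(1-\frac1{\tau d})$. This holds for the logarithmic $g$, and also for the bounded $g$ at the hyperparameters of [ICT].
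- **A limit for all balanced masks.** In the same setting, every balanced choice of negatives by keyword fails when $c<\frac12(1-\frac1{\tau d})$. The constants $1-\frac1K$ and, for even $K$, $\frac12$ cannot be increased (Theorem 5.2).
- **An exact threshold and a better mask.** In a finite symmetric model of large dimension, with the logarithmic $g$, we determine exactly which weights work for every batch size and temperature (Theorem 5.4). For even $K$ and many subjects, a mask that uses fewer negatives raises the tolerable value of $1-c$ from $1/K$ to $1/2$. This is optimal among masks given by regular graphs.

**Organization:** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the lower bound. Section 5 gives the two matching examples, and Section 6 concludes. Deferred proofs are in Appendix A.

## 2 RELATED WORK

**Guarantees for CLIP and True Negatives** Chen et al. (2023) bound the zero-shot error of CLIP under conditional independence and a completeness assumption. [ICT] removes the variance part of that assumption by masking false negatives. Its error bound concerns the masked term alone, with the label equal to the whole shared feature. Cui et al. (2025) study label noise in supervised contrastive losses, where the labels select the positives.

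We analyze the combined objective that [ICT] trains, when the label is only part of the shared feature. Our results limit how far its guarantee extends, and do not contradict it.

**Feature Suppression** Wang & Isola (2020) describe contrastive minimizers through alignment and uniformity. Chen et al. (2021) and Robinson et al. (2021) show that one shared feature can suppress another. In the identifiability results of von Kügelgen et al. (2021) and Daunhawer et al. (2023), contrastive learning keeps exactly shared content and drops perturbed factors. Lo (2026) relates the reward for attribute binding to the rate of swapped-caption negatives.

Suppression at $\eta=0$ is thus qualitatively known. What is new here is that it survives arbitrarily heavy supervision aimed at the suppressed feature, together with the thresholds at which it stops. Thresholds in the weight of a combined loss also appear in Chen et al. (2022) and Lee et al. (2025). Those concern the opposite failure, in which everything except the class is lost.

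**Techniques** Averaging the negatives while keeping a finite weight follows Chuang et al. (2020). Lemma 4.3 uses symmetric matrix scaling (Sinkhorn, 1964) and its link with positive definite kernels, an idea from Feydy et al. (2019). Convexity in the Gram matrix, combined with symmetry, was used for contrastive losses by Awasthi et al. (2022).

## 3 PRELIMINARIES

**Notations** Let $d,K,B\ge2$ and $\kappa=1/\tau$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms. For $w$ uniform on the unit sphere of $\mathbb R^d$ and a unit vector $e$, let $Z(t)=\mathbb E\exp(t\langle w,e\rangle)$. Appendix A.1 proves the standard bounds

$$\frac{t}{d+t^2/d}\le\frac{Z'(t)}{Z(t)}\le\frac td\qquad(t\ge0).\tag{1}$$

### 3.1 Data Distribution

**Assumption 3.1.** *The image $x$, caption $y$ and subject $s$ take values in standard Borel spaces.*

1. *The subject is a function of $x$ and also a function of $y$. The label $\ell\in\{0\}\cup[K]$ is a function of $y$, and $x\perp y\mid(s,\ell)$.*
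2. *The event $\ell\neq0$ is determined by $s$ and has probability $\omega>0$. Given this event, $\ell$ is independent of $s$ and has law $p$, with all $p_k>0$.*

As in [ICT], $\ell=0$ marks a caption without a keyword. We write $\mathbb E_+$ for expectation given $\ell\ne0$.

**Definition 3.2.** *The keyword correlation $c\in[0,1]$ is the least constant such that*

$$\mathbb E_+\big[\mathbb E[\phi(x)\mid s,\ell]^2\big]\le c^2\,\mathbb E_+[\phi(x)^2]$$

*for all square-integrable $\phi$ with $\mathbb E[\phi(x)\mid s]=0$.*

This is the conditional form of the Hirschfeld–Gebelein–Rényi maximal correlation.

A score function is $f(x,y)=\langle u(x),v(y)\rangle$, where $u,v$ are arbitrary measurable maps into the unit sphere of $\mathbb R^d$.

**Definition 3.3.** *Let $\sigma_u^2=\mathbb E_+|u-\mathbb E[u\mid s]|^2$, define $\sigma_v^2$ likewise, and put $V=(\sigma_u^2+\sigma_v^2)/2$. The encoders are blind if $V=0$.*

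The fine-grained test presents a labeled image with subject $s$ and one prompt $y_k\sim\mathcal D(y\mid s,\ell=k)$ for each $k\in[K]$. Prompts are ranked by score, with ties broken uniformly. Blind encoders tie all the prompts, so their top-$r$ error is $1-r/K$. Their image embedding is also independent of the label, so other prompts or a probe cannot recover it.

### 3.2 Learning via Masked Contrastive Loss

A *mask* is a nonnegative $K\times K$ matrix $W$, extended by zero to the label $0$. For $B$ independent pairs, put $f_{ij}=f(x_i,y_j)$. The objective, for $\eta\ge0$, is

$$L(f)=\mathbb E\,g_1\Big(\sum_{j\ge2}e^{\kappa(f_{1j}-f_{11})}\Big)+\mathbb E\,g_1\Big(\sum_{j\ge2}e^{\kappa(f_{j1}-f_{11})}\Big)+\eta\,\mathbb E\,g\Big(\sum_{j\ge2}W_{\ell_1\ell_j}e^{\kappa(f_{1j}-f_{11})}\Big).$$

Here $g_1(t)=\log(1+t)$, so the first two terms are the CLIP loss. The function $g$ is concave and differentiable, with $g(0)=0$ and $g'>0$. [ICT] uses $g_1$ or $g_2(t)=t/(1+t)$, with the *complete mask* $W_{kj}=\mathbb 1(k\ne j)$.

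**Definition 3.4.** *A mask is balanced if there is $\bar W>0$ with $\sum_jW_{kj}p_j=\sum_jp_jW_{jk}=\bar W$ for all $k$. Then $Q_{kj}=W_{kj}p_j/\bar W$ is a Markov kernel that preserves $p$. Let $\lambda\le1$ be its norm on the mean-zero functions in $L^2(p)$.*

For uniform $p$, the complete mask is balanced, with $\lambda=1/(K-1)$. For uniform $p$ and even $K\ge4$, split the labels into pairs $\{k,k^*\}$. The *paired mask* $W_{kj}=\mathbb 1(j=k^*)$ is balanced, with $\lambda=1$. In both cases $-\lambda$ is an eigenvalue of $Q$.

The *averaged objective* $\bar L$ replaces each sum in $L$ by its conditional mean given $(x_1,y_1)$. For a balanced mask, put $n=(B-1)\omega\bar W$. Then

$$\bar L(f)=\mathbb E\,g_1\big((B-1)e^{T_1}\big)+\mathbb E\,g_1\big((B-1)e^{T_2}\big)+\eta\omega\,\mathbb E_+\,g\big(ne^{T_W}\big),\tag{2}$$

where

$$T_W=\log\mathbb E'e^{\kappa f(x,y')}-\kappa f(x,y).$$

The expectation $\mathbb E'$ is over a caption $y'$ with an independent labeled subject $s'$ and a label $\ell'\sim Q(\ell,\cdot)$. The variable $T_1$ is defined in the same way, with $y'$ drawn from the marginal of all captions. The variable $T_2$ is $T_1$ with images and captions exchanged. All three lie in $[-2\kappa,2\kappa]$.

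## 4 LOWER BOUND FOR BALANCED MASKS

In this section, we compare arbitrary encoders with one that uses the whole sphere for the subject.

### 4.1 The Uniform Encoder

Suppose that the law of $s$ has no atoms. Then some map $w(s)$ is uniform on the sphere, both on labeled and on unlabeled pairs. We call $u=v=w(s)$ the *uniform encoder*. It is blind, and it has

$$T_1=T_2=T_W=t_0:=\log Z(\kappa)-\kappa\in[-\kappa,0].$$

Let $\bar L_0$ be its loss. Let $b_0$ and $b_1$ be the derivatives at $t_0$ of $g_1((B-1)e^t)$ and $g(ne^t)$, respectively. The effective share of the supervised term is

$$\theta=\frac{\eta b_1}{2b_0+\eta b_1}\in[0,1).$$

**Assumption 4.1** (Tangent condition). *For $|t|\le2\kappa$, we have $g(ne^t)\ge g(ne^{t_0})+b_1(t-t_0)$.*

**Remark 4.2.** This always holds for $g_1$, since $g_1(ne^t)$ is convex. It holds for $g_2$ whenever $ne^{t_0}(1+3\kappa)\le1/2$. Indeed, $g_2(ne^t)$ is convex on $\{ne^t\le1\}$, which contains $t_0$. Elsewhere it is at least $1/2$, while the tangent is at most $ne^{t_0}(1+3\kappa)$ for $t\le2\kappa$.

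### 4.2 Global Optimality of Blind Encoders

In fixed dimension, the set of score functions is not convex, so a first-order calculation does not settle global optimality. Plain Jensen's inequality loses an additive $\log Z(\kappa)$ and gives only approximate blindness. We avoid this loss by first reweighting the subjects of the negatives.

**Lemma 4.3.** *Let $s,s'$ be independent with a common law, and let $m$ map subjects into the unit ball of $\mathbb R^d$. There is a bounded, positive, symmetric function $\pi(s,s')$ with $\mathbb E_{s'}\pi(s,s')=1$ such that*

$$\mathbb E\Big[\pi\,\big(\kappa\langle m(s),m(s')\rangle-\log\pi\big)\Big]\ge\log Z(\kappa)-\frac{\kappa^2}{d}\big(1-\|m\|^2\big).$$

*Proof of Lemma 4.3.* For bounded $\varphi$, define

$$(\mathcal T\varphi)(s)=\log\mathbb E_{s'}\,e^{\kappa\langle m(s),m(s')\rangle-\varphi(s')}.$$

The derivative of $\mathcal T$ at any $\varphi$ is minus a Markov operator. All rows of this operator dominate $e^{-2\kappa}$ times one probability measure. Hence $\mathcal T$ contracts the seminorm $\sup\varphi-\inf\varphi$ by the factor $1-e^{-2\kappa}$.

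The contraction principle, applied modulo constants, gives $\mathcal T\varphi=\varphi+C$ for some $\varphi$ and constant $C$. Adding $C/2$ to $\varphi$ makes it a fixed point. Set

$$\pi(s,s')=e^{\kappa\langle m(s),m(s')\rangle-\varphi(s)-\varphi(s')}.$$

Then $\mathbb E_{s'}\pi=1$, and the left side of the claim equals $2\mathbb E\varphi$.

The kernel $e^{\kappa\langle\cdot,\cdot\rangle}$ is positive semidefinite on $\mathbb R^d$. Apply the Cauchy–Schwarz inequality for this kernel to two measures. The first is the law of $m(s)$ weighted by $e^{-\varphi(s)}$, whose squared norm is $\mathbb E\pi=1$. The second is the uniform measure on the sphere, whose squared norm is $Z(\kappa)$. This gives

$$\mathbb E\big[e^{-\varphi(s)}Z(\kappa|m(s)|)\big]\le\sqrt{Z(\kappa)}.$$

By Jensen's inequality, $2\mathbb E\varphi\ge2\mathbb E\log Z(\kappa|m|)-\log Z(\kappa)$. Finally, integrating the upper bound in (1) gives

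$$\log Z(\kappa|m|)\ge\log Z(\kappa)-\frac{\kappa^2}{2d}(1-|m|^2).\qquad\square$$

**Lemma 4.4.** *Suppose that Assumption 3.1 holds, the mask is balanced, and $\kappa\le d$. All encoders satisfy*

$$\mathbb E_+T_W\ge t_0+\kappa\Big(1-\frac\kappa d-c(1+\lambda)\Big)V,$$

$$\mathbb ET_i\ge t_0+\kappa\omega\Big(1-\frac\kappa d-c\Big)V\qquad(i=1,2).$$

*Proof of Lemma 4.4.* We first take all norms and inner products under $\mathbb E_+$. Define

$$\bar u=\mathbb E[u\mid s],\quad\bar v=\mathbb E[v\mid s],\quad m=\frac{\bar u+\bar v}2,\quad\xi=\frac{\bar u-\bar v}2,$$

$$U=\mathbb E[u\mid s,\ell]-\bar u,\qquad Y=\mathbb E[v\mid s,\ell]-\bar v.$$

Definition 3.2, applied to each coordinate, gives $\|U\|\le c\sigma_u$. Also $\|Y\|\le\sigma_v$. Since the embeddings have unit length,

$$\|U\|\|Y\|\le cV,\qquad1-\|m\|^2=V+\|\xi\|^2\ge V.\tag{3}$$

By conditional independence, the mean positive score is

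$$\mathbb E_+f(x,y)=\|m\|^2-\|\xi\|^2+\langle U,Y\rangle.\tag{4}$$

Take $\pi$ from Lemma 4.3 for this $m$ and the law of the labeled subjects. As an operator on functions of $s$, it is a self-adjoint contraction. Jensen's inequality under the density $\pi(s,\cdot)$ gives

$$\log\mathbb E'e^{\kappa f(x,y')}\ge\mathbb E'\big[\pi(s,s')\big(\kappa f(x,y')-\log\pi(s,s')\big)\big].\tag{5}$$

The label is independent of the subject, and $Q$ preserves both the constants and the mean-zero functions. Therefore

$$
\begin{aligned}
\mathbb E_+\mathbb E'[\pi f(x,y')]&=\langle\bar u,\pi\bar v\rangle+\langle U,(\pi\otimes Q)Y\rangle\\
&=\langle m,\pi m\rangle-\langle\xi,\pi\xi\rangle+\langle U,(\pi\otimes Q)Y\rangle\\
&\ge\langle m,\pi m\rangle-\|\xi\|^2-\lambda cV.
\end{aligned}
$$

The second equality uses the symmetry of $\pi$. Combine this with (4), (5) and Lemma 4.3. The terms in $\|\xi\|^2$ cancel, leaving

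$$\mathbb E_+T_W\ge t_0+\kappa\Big(1-\frac\kappa d\Big)(1-\|m\|^2)-\kappa(1+\lambda)cV.$$

Now (3) gives the first claim.

For $T_1$, repeat the argument with the law of all subjects. The negative is independent of the anchor, so the term with $Q$ is absent. On unlabeled pairs $U=Y=0$, so now $\langle U,Y\rangle\le\omega cV$, while $1-\|m\|^2\ge\omega V$. The argument for $T_2$ is the same. $\square$

**Theorem 4.5.** *Suppose that Assumptions 3.1 and 4.1 hold, the law of $s$ has no atoms, the mask is balanced, and $\tau d\ge1$. All encoders satisfy*

$$\bar L(f)-\bar L_0\ \ge\ \frac{\omega(2b_0+\eta b_1)}{\tau}\Big(1-\frac1{\tau d}-c(1+\theta\lambda)\Big)V.$$

*In particular, if $c(1+\theta\lambda)<1-\frac1{\tau d}$, then $\bar L$ attains its minimum and every minimizer is blind.*

*Proof of Theorem 4.5.* Bounding each term of (2) by its tangent at $t_0$ gives

$$\bar L(f)-\bar L_0\ge b_0(\mathbb ET_1-t_0)+b_0(\mathbb ET_2-t_0)+\eta\omega b_1(\mathbb E_+T_W-t_0).$$

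Apply Lemma 4.4. The uniform encoder attains $\bar L_0$. $\square$

Since $\theta<1$ and $\lambda\le1$, we obtain bounds that do not depend on the weight.

**Corollary 4.6.** *Under the assumptions of Theorem 4.5, every minimizer of $\bar L$ has top-$r$ error $1-r/K$, for every $\eta\ge0$, in each of the following cases:*

1. *The labels are uniform, the mask is complete, and $c<(1-\frac1K)(1-\frac1{\tau d})$.*
2. *The mask is any balanced mask, and $c<\frac12(1-\frac1{\tau d})$.*

**Remark 4.7** (The hyperparameters of [ICT]). Take $B=4096$, $\tau=0.07$, $K=19$ and the ViT-B/32 embedding dimension $d=512$. For the complete mask, $ne^{t_0}(1+3\kappa)<0.14$, so both $g_1$ and $g_2$ are covered. Case 1 applies whenever $c\le0.92$. Under the symmetric noise of Section 5, it is enough that 8% of the keywords are wrong.

Blindness does not depend on exactly uniform labels. The following is proved in Appendix A.1.

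**Proposition 4.8.** *Suppose that Assumption 3.1 holds and the law of $s$ has no atoms. Use $g_1$ and the complete mask. If $\max_kp_k\le\frac1{10}$, $\tau d\ge4$ and $c\le1-3\max_kp_k-\frac2{\tau d}$, then every minimizer of $\bar L$ is blind, for every $\eta\ge0$.*

## 5 CASE STUDY

Both examples use *symmetric noise*. A labeled image is $x=(s,a)$, where the true count $a$ is uniform on $[K]$ and independent of $s$. Its caption is $y=(s,\ell)$. With probability $c$ we set $\ell=a$, and otherwise we draw $\ell$ uniformly from $[K]$.

For centered $\phi$ we have $\mathbb E[\phi(s,a)\mid s,\ell]=c\,\phi(s,\ell)$, so the keyword correlation is $c$. Test error is measured against the true count.

### 5.1 Sharpness in Fixed Dimension

**Definition 5.1** (Example 1). *The subject consists of a uniform point $w$ on the unit sphere of $\mathbb R^d$ and an independent flag, which marks the pair as labeled with probability $\omega$. Labeled pairs have symmetric noise. Unlabeled pairs have $a=\ell=0$.*

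**Theorem 5.2.** *In Example 1, use the complete or the paired mask. Suppose that Assumption 4.1 holds and $\tau d\ge1$. Let $\Lambda=(d-1)/(d+\kappa^2/d)$. If $c(1+\Lambda\theta\lambda)>1$, then*

$$\inf_f\bar L(f)<\inf_{f\text{ blind}}\bar L(f).$$

The proof is in Appendix A.2. At fixed $\tau$, we have $\Lambda\to1$ as $d\to\infty$. Theorems 4.5 and 5.2 then locate the transition at $c(1+\theta\lambda)=1$. With the values of Remark 4.7, no weight prevents blindness at $c=0.92$, while every sufficiently large weight prevents it at $c=0.95$.

### 5.2 An Exact Threshold for the Mini-Batch Loss

Theorem 5.2 shows that the keyword is used, but not that the count is predicted correctly. The next example settles accuracy, and it uses $L$ itself.

**Definition 5.3** (Example 2). *The subject is uniform on $[N]$, where $N\ge2$. All pairs are labeled, with symmetric noise. We take $g=g_1$ and $d\ge2NK$. The mask is regular, meaning a symmetric 0/1 matrix with equal positive row sums.*

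Let $S(s,s')$ equal $1$ if $s=s'$ and $-1/(N-1)$ otherwise. This is the blind score that places the subjects on a regular simplex. Its softmax weights on the negatives have the form

$$\alpha_j=\frac{I_je^{\kappa(S(s_1,s_j)-1)}}{1+\sum_{i\ge2}I_ie^{\kappa(S(s_1,s_i)-1)}}.$$

For the supervised term, the $I_j$ are independent Bernoulli$(\bar W)$ variables, independent of the subjects. Define

$$\hat b_1=\mathbb E\sum_{j\ge2}\alpha_j,\qquad\rho_1=\frac1{\hat b_1}\mathbb E\sum_{j\ge2}\alpha_jS(s_1,s_j).$$

Define $\hat b_0,\rho_0$ in the same way with all $I_j=1$. Finally, set

$$\hat\theta=\frac{\eta\hat b_1}{2\hat b_0+\eta\hat b_1},\qquad\mu=(1-\hat\theta)(1-\rho_0)+\hat\theta(1-\rho_1).$$

**Theorem 5.4.** *In Example 2, we have $\mu>0$ and $1-e^{2/\tau}/N\le\mu\le1$. For every $B\ge2$, $\tau>0$ and $\eta\ge0$:*

1. *If $c(1+\hat\theta\lambda)\le\mu$, then $S$ is the only minimizing score of $L$, and its top-1 error is $1-1/K$.*
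2. *If $c(1+\hat\theta\lambda)>\mu$ and the mask is complete, every minimizer has top-1 error zero.*
3. *If $c(1+\hat\theta\lambda)>\mu$, the mask is paired, and $c\le\mu(1-1/K)$, every minimizer has top-1 error zero.*

The proof is in Appendix A.2. For the objective of [ICT], the error therefore takes only two values. It is zero exactly when

$$\eta\,\hat b_1\Big(\frac{cK}{K-1}-1+\rho_1\Big)>2\hat b_0(1-\rho_0-c),$$

and it is at chance otherwise.

**Corollary 5.5.** *In Example 2, fix $c$, $\tau$, $B$ and an even $K\ge4$, and let $N$ be sufficiently large. The top-1 error of every minimizer of $L$ is as follows.*

| Keyword correlation | Complete mask | Best regular mask |
|---|---|---|
| $c<\frac12$ | $1-\frac1K$ for all $\eta$ | $1-\frac1K$ for all $\eta$ |
| $\frac12<c<1-\frac1K$ | $1-\frac1K$ for all $\eta$ | $0$ for large $\eta$ (paired mask) |
| $c>1-\frac1K$ | $0$ for large $\eta$ | $0$ for large $\eta$ |

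*Proof of Corollary 5.5.* As $N\to\infty$, we have $\mu\to1$ uniformly in $\eta$ and in the mask. For fixed $N$, we have $\hat\theta\to1$ as $\eta\to\infty$. Apply Theorem 5.4. $\square$

The paired mask helps because partners can be embedded antipodally, whereas $K$ mutually contrasted labels reach an average inner product of only $-1/(K-1)$. Placing different pairs on orthogonal axes still separates all $K$ counts.

## 6 CONCLUSION

When captions share a rich subject with their images, true negatives can be rejected without reading the keyword. In our models, with uniform keywords and high dimension, the complete mask tolerates noise $1-c$ only up to about $1/K$, whatever its weight. For even $K$, pairing the keywords raises this to about $1/2$, which is the limit for balanced masks.

**Limitations and future work** Our results concern population minimizers at a fixed temperature, and we report no experiments. Exact blindness in moderate dimension is proved for the averaged objective. The exact mini-batch result needs $d\ge2NK$, and our bound on $N$ in Corollary 5.5 is exponential in $1/\tau$. Real number words may depend on the subject and may be more skewed than Proposition 4.8 allows. We have not studied the effect of the paired mask on other tasks. The lower bounds do not cover losses that change the positives, or that synthesize negatives with the same subject (Paiss et al., 2023).

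## REFERENCES

- [ICT] Improved CLIP training objective on fine-grained tasks: Tackling false negatives and data noise. Manuscript.
- P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
- M. Chen et al. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. ICML, 2022.
- T. Chen, C. Luo, L. Li. Intriguing properties of contrastive losses. NeurIPS, 2021.
- Z. Chen, Y. Deng, Y. Li, Q. Gu. Understanding transferable representation learning and zero-shot transfer in CLIP. arXiv:2310.00927, 2023.
- C.-Y. Chuang et al. Debiased contrastive learning. NeurIPS, 2020.
- J. Cui, Y.-G. Zhang, H. Liu, Y. Wang. An inclusive theoretical framework of robust supervised contrastive loss against label noise. arXiv:2501.01130, 2025.
- I. Daunhawer et al. Identifiability results for multimodal contrastive learning. ICLR, 2023.
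- J. Feydy et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.
- C. Lee, J. Oh, K. Lee, J. Sohn. A theoretical framework for preventing class collapse in supervised contrastive learning. AISTATS, 2025.
- K. I. Lo. The limits of binding in dual encoders. arXiv:2608.15971, 2026.
- R. Paiss et al. Teaching CLIP to count to ten. ICCV, 2023.
- A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.
- J. Robinson et al. Can contrastive learning avoid shortcut solutions? NeurIPS, 2021.
- R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. Annals of Mathematical Statistics, 1964.
- J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

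## A MISSING PROOFS

### A.1 Proof of Results in Sections 3 and 4

*Proof of (1).* The moments of a spherical coordinate give $Z(t)=\sum_jz_jt^{2j}$, with $z_{j+1}=z_j/((2j+2)(d+2j))$. Let $J$ take the value $j$ with probability $z_jt^{2j}/Z(t)$. Then

$$\frac{Z'(t)}{Z(t)}=t\,\mathbb E\frac1{d+2J}\le\frac td.$$

Hence $\mathbb E[2J]=tZ'(t)/Z(t)\le t^2/d$, and Jensen's inequality gives the lower bound. $\square$

*Proof of Proposition 4.8.* Put $p_*=\max_kp_k$, $R=1/(1-p_*)$, $\delta=R-1=p_*R$ and $\varepsilon=\kappa/d$.

An anchor with label $k$ has supervised loss $g_1((B-1)\omega(1-p_k)e^{T_W})$, where now $Q_{kj}=p_j\mathbb 1(j\ne k)/(1-p_k)$. The uniform encoder still has $T_W=t_0$. The slopes of these losses at $t_0$ are within a factor $R$ of one another. Let $\hat p$ be $p$ reweighted by the slopes, let $\hat{\mathbb E}$ be the corresponding expectation over anchors, and let $\check p=\hat pQ$.

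It suffices to show that $\hat{\mathbb E}T_W\ge t_0$. By convexity, the uniform encoder then minimizes the supervised term. The bounds on $T_1,T_2$ in Lemma 4.4 do not involve the mask. They show that it also minimizes the CLIP terms, which are strictly larger whenever $V>0$.

We have $1/R\le\hat p_k/p_k\le R$. Moreover,

$$\check p_j/p_j=\sum_{k\ne j}\frac{\hat p_k}{1-p_k}\in[1-\delta,\,1+\delta].$$

Keep $\bar u,\bar v,U,Y$ from Lemma 4.4, and let $\Delta=\|\bar u-\bar v\|$. Define

$$\hat u=\bar u+\sum_k\hat p_kU(\cdot,k),\qquad\check v=\bar v+\sum_k\check p_kY(\cdot,k),$$

and now take $m=(\hat u+\check v)/2$ and $\xi=(\hat u-\check v)/2$. Both density ratios lie within $\delta$ of $1$. So the reweighting moves the conditional means by at most $\delta\sigma_u$ and $\delta\sigma_v$ in $L^2$, and multiplies the conditional variances by at most $R$. Hence

$$\|\xi\|\le\frac\Delta2+\delta\sqrt V,\qquad1-\|m\|^2\le\|\xi\|^2+RV.$$

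Since $1-f=|u-v|^2/2\ge0$,

$$\hat{\mathbb E}(1-f)\ge\frac1R\,\mathbb E_+(1-f)\ge\frac1R\Big(\frac{\Delta^2}2+(1-c)V\Big).$$

Take $\pi$ from Lemma 4.3. We have $(QY)(s,k)=-\frac{p_k}{1-p_k}Y(s,k)$. Therefore $\hat{\mathbb E}\mathbb E'[\pi f(x,y')]$ differs from $\langle\hat u,\pi\check v\rangle$ by a covariance under $\hat p$ of absolute value at most $\delta R\|U\|\|Y\|\le\delta RV$. By (5) and Lemma 4.3,

$$\frac{\hat{\mathbb E}T_W-t_0}\kappa\ge\frac1R\Big(\frac{\Delta^2}2+(1-c)V\Big)-(1+\varepsilon)\|\xi\|^2-(\varepsilon+\delta)RV.$$

As $\varepsilon\le\frac14$, we have $(1+\varepsilon)\|\xi\|^2\le\frac38\Delta^2+\frac{15}2\delta^2V$. As $R\le\frac{10}9$, the resulting coefficient of $\Delta^2$ is positive. The coefficient of $V$ is at least

$$0.9(3p_*+2\varepsilon)-0.93p_*-1.12\varepsilon-1.24p_*>0.\qquad\square$$

### A.2 Proof of Results in Section 5

*Proof of Theorem 5.2.* By Theorem 4.5, blind encoders have loss at least $\bar L_0$. We construct encoders with smaller loss.

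Choose $\psi:[K]\to\mathbb R$ with mean $0$, variance $1$ and $Q\psi=-\lambda\psi$. Set $\psi(0)=0$. Fix a unit vector $e$ and let $M_t(w)=(w+te)/|w+te|$. For small $\epsilon>0$, take

$$u=M_{\epsilon\psi(a)}(w),\qquad v=M_{\epsilon\psi(\ell)}(w).$$

The velocity of $M_t(w)$ at $t=0$ is $e-\langle w,e\rangle w$, whose mean squared length is $(d-1)/d$. Also $\mathbb E_+[\psi(a)\psi(\ell)]=c$. Hence

$$\mathbb E_+[1-f(x,y)]=\epsilon^2(1-c)\frac{d-1}d+O(\epsilon^3).$$

For independent uniform $w,w'$, let $H(t,t')=\mathbb E\exp(\kappa\langle M_t(w),M_{t'}(w')\rangle)$. Rotation invariance gives $H(t,0)=H(0,t')=Z(\kappa)$. For smooth $F$, integration by parts on the sphere gives

$$\partial_t\mathbb EF(M_t(w))\big|_{t=0}=(d-1)\,\mathbb E[F(w)\langle w,e\rangle].$$

Applying this in both variables,

$$\partial_t\partial_{t'}H(0,0)=(d-1)^2\,\mathbb E\big[\langle w,e\rangle\langle w',e\rangle\exp(\kappa\langle w,w'\rangle)\big]=\frac{(d-1)^2}dZ'(\kappa).$$

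Now $e^{T_W-t_0}$ is the product of $e^{\kappa(1-f(x,y))}=1+O(\epsilon^2)$ and $\mathbb E'e^{\kappa f(x,y')}/Z(\kappa)=1+O(\epsilon)$, with uniform error terms. Since $\mathbb E_+\mathbb E'[\psi(a)\psi(\ell')]=-c\lambda$,

$$\mathbb E_+e^{T_W-t_0}-1=\epsilon^2\kappa\frac{d-1}d\Big(1-c-c\lambda\frac{(d-1)Z'(\kappa)}{\kappa Z(\kappa)}\Big)+O(\epsilon^3).$$

By (1), the last fraction is at least $\Lambda$. In the CLIP terms the negative is independent of the anchor, so

$$\mathbb Ee^{T_i-t_0}-1=\epsilon^2\kappa\frac{d-1}d\,\omega(1-c)+O(\epsilon^3).$$

Concavity of $g$ gives $g(ne^T)\le g(ne^{t_0})+b_1(e^{T-t_0}-1)$, and likewise for $g_1$ with $b_0$. Thus

$$\bar L(f)-\bar L_0\le\epsilon^2\kappa\frac{d-1}d\,\omega(2b_0+\eta b_1)\big(1-c(1+\Lambda\theta\lambda)\big)+O(\epsilon^3).$$

This is negative for small $\epsilon$. $\square$

*Proof of Theorem 5.4.* We write $\theta$ for $\hat\theta$.

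**Step 1: bounds on $\mu$.** For either choice of the $I_j$, let

$$\varrho=\frac{\mathbb E[\alpha_2\mid s_2=s_1]}{\mathbb E[\alpha_2\mid s_2\ne s_1]}.$$

The two values of $S$ differ by at most $2$, so $1\le\varrho\le e^{2\kappa}$. By symmetry, $\rho_i=(\varrho-1)/(\varrho+N-1)$. Hence $0\le\rho_i<1$ and $\rho_i\le e^{2\kappa}/N$, which gives the bounds on $\mu$.

**Step 2: convexity and symmetry.** Identify both images and captions with $[N]\times[K]$. Since $d\ge2NK$, the feasible scores are the off-diagonal blocks of the $2NK\times2NK$ positive semidefinite matrices with unit diagonal. They form a compact convex set, on which $L$ is convex.

Along a segment between two minimizers, each log-sum-exp in the CLIP loss must be affine. The first CLIP term then forces the difference of the minimizers to be constant along rows. The second forces it to be constant along columns. So minimizers differ by a constant.

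Permutations of the subjects and automorphisms of $W$, applied to both arguments, preserve feasibility, $L$ and the sum of the entries of $f$. Hence they fix every minimizer.

**Step 3: the gradient at $S$.** The mask is regular, so the indicators $I_j=W_{\ell_1\ell_j}$ are independent Bernoulli$(\bar W)$ variables. They are independent of $(a_1,\ell_1)$ and of the subjects. Given all these variables, if $I_j=1$ then $\ell_j\sim Q(\ell_1,\cdot)$.

Let $\Pi$ be the averaging operator on $[K]$, and let $P=cI+(1-c)\Pi$ be the noise channel. Let $R_i$ act on functions on $[N]$ as $1$ on constants and as $\rho_i$ on mean-zero functions. It is the transition kernel from $s_1$ to $s_j$ under the weights $\alpha_j$. Differentiating $L$ gives

$$DL(S)[f-S]=-\kappa(2\hat b_0+\eta\hat b_1)\big(\Gamma(f)-\Gamma(S)\big),\tag{6}$$

where, with inner products under the uniform law on $[N]\times[K]$,

$$\Gamma(f)=\langle u,Av\rangle,\qquad A=I\otimes P-(1-\theta)R_0\otimes\Pi-\theta R_1\otimes PQ.$$

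The operator $A$ is symmetric. Let $\nu\in[-\lambda,\lambda]$ range over the eigenvalues of $Q$ on mean-zero functions. The eigenvalues of $A$ are as follows.

| Function of the subject | Function of the count | Eigenvalue |
|---|---|---|
| constant | constant | $0$ |
| mean zero | constant | $\mu$ |
| constant | mean zero, $Q\psi=\nu\psi$ | $c(1-\theta\nu)$ |
| mean zero | mean zero, $Q\psi=\nu\psi$ | $c(1-\theta\rho_1\nu)$ |

In particular, $A$ is positive semidefinite and $\Gamma(S)=\mu$.

**Step 4: part 1.** Here $\|A\|=\mu$, so $\Gamma(f)\le\mu$ for all feasible $f$. By (6) and convexity, $S$ is a minimizer. Any other minimizer is $S$ plus a constant, so it satisfies $\langle u,Av\rangle=\|A\|$. Since $A$ is positive semidefinite and nonzero, this forces $u=v$. The diagonal of $f$ is then $1$, so the constant is zero.

**Step 5: above the threshold.** Now let the mask be complete or paired, and suppose that $c(1+\theta\lambda)>\mu$. For each subspace $E$ in the table, let $P_E$ be its orthogonal projection and $\gamma_E$ its eigenvalue. Let $G_E$ be the matrix $P_E$ scaled to have unit diagonal.

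Each $G_E$ is a product of $1$ or $S$ with $1$ or a count kernel. The count kernels are:

- For the complete mask, $C(a,k)$ equals $1$ if $k=a$ and $-\frac1{K-1}$ otherwise.
- For the paired mask, list the values at $k=a$, at $k=a^*$ and at all other $k$. The *odd* kernel ($\nu=-1$) has values $1,-1,0$. The *even* kernel ($\nu=1$) has values $1,1,-\frac2{K-2}$.

Each $G_E$ is feasible and has $\Gamma(G_E)=\gamma_E$. One of these values is $c(1+\theta\lambda)>\mu$, so by (6) $S$ is not a minimizer. Thus every minimizer $f$ has $L(f)<L(S)$, and convexity gives

$$\Gamma(f)>\mu.\tag{7}$$

The symmetries of Step 2 have four orbits on image–caption pairs for the complete mask, and six for the paired mask. These equal the numbers of the linearly independent invariant matrices $G_E$. Hence $f=\sum_Et_EG_E$ for some coefficients $t_E$. Taking traces against $P_E$ gives $t_E=\langle P_Eu,P_Ev\rangle$. By Cauchy–Schwarz,

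$$\sum_E|t_E|\le1,\qquad\text{and also}\qquad\Gamma(f)=\sum_E\gamma_Et_E.\tag{8}$$

**Step 6: part 2.** Denote the coefficients of $S$, $C$ and $SC$ by $t_S$, $t_C$ and $t_{SC}$. Then

$$\Gamma(f)=c(1+\theta\lambda\rho_1)(t_C+t_{SC})+c\theta\lambda(1-\rho_1)t_C+\mu t_S.$$

Since $0\le c\theta\lambda(1-\rho_1)\le\mu$, the last two terms sum to at most $\mu$ by (8). So (7) forces $t_C+t_{SC}>0$. Among captions with the image's subject, the true count beats every other count by $\frac K{K-1}(t_C+t_{SC})>0$.

**Step 7: part 3.** Let $t^+$ be the sum of the positive parts of the two coefficients that involve the odd kernel. Let $t^-\ge0$ be the sum of the negative parts of all coefficients.

The two odd eigenvalues lie in $[0,2c]$. Since $c\le\mu$, all the others lie in $[0,\mu]$. By (7), (8) and $c\le\mu(1-1/K)$,

$$0<\sum_E\big(\gamma_Et_E-\mu|t_E|\big)\le(2c-\mu)t^+-\mu t^-\le\mu\Big(\frac{K-2}Kt^+-t^-\Big).$$

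Hence $t^+>\frac K{K-2}t^-$. Among captions with the image's subject, the true count beats its partner by at least $2(t^+-t^-)>0$. It beats every other count by at least $t^+-\frac K{K-2}t^->0$. $\square$
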